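\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{A}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\begin{document}

\title{\bf The Limits of Pooling Years in Tests of\\ Copula Central Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Copula central symmetry of asset returns can be tested one year at a time, from the ranks of $T$ daily observations. I determine how much is gained by pooling $Y$ independent years that share one stationary copula process but have their own unknown continuous marginals. The strong mixing coefficients are bounded by a constant times $e^{-\ell(k)}$, where the decay is either polynomial with exponent above one or stretched exponential. For a fixed number of series, large $T$ and $Y\ge(\log T)^2$, the smallest uniformly detectable asymmetry, in Cram\'er--von Mises or supremum distance, has exact order
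\[
\{T\min(\log Y,\ell(T))\}^{-1/2}.
\]
Under polynomial mixing, therefore, no test and no number of years can go below the order $(T\log T)^{-1/2}$. The obstruction is exact. I construct a stationary mixing process with asymmetry of this size whose yearly ranks have the same distribution as those of an i.i.d.\ centrally symmetric sample. The matching upper bound comes from a rank estimator of the whole copula, which uses the mixing bound but needs no smoothness and no model of the serial dependence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether assets fall together more often than they rise together matters for diversification and for the measurement of risk. Copula central symmetry states the absence of this effect without reference to the marginal distributions. This is convenient for long samples, because the mean and the volatility of returns change from one period to the next.

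Rank tests of this symmetry were studied for i.i.d.\ data by \citet{bouzebda}, \citet{genest}, \citet{beare} and \citet{billio}. \citet{frattarolo} extends a Cram\'er--von Mises test to strongly mixing series, using the tie-break bootstrap of \citet{seo}. He applies it separately to each of $Y=97$ years of US portfolio returns, with roughly $T=250$ days per year. The underlying limit theory works at the scale $T^{-1/2}$.

This design raises the question of how far the yearly procedure can be improved. Suppose that a small asymmetry persists over the whole sample. With known marginals, the copula could be estimated at any point with a standard error of order $(TY)^{-1/2}$. One might hope that combining the years gives a comparable gain when every year has its own marginals.

I show that it does not, and I find the exact order of the gain. I consider a fixed number of series and independent years, with mixing coefficients bounded by a multiple of $e^{-\ell(k)}$ within each year. For the two types of decay in Table~\ref{tab:rates}, large $T$ and $Y\ge(\log T)^2$, the minimax detection boundary has the order of
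\begin{equation}\label{eq:rho}
\rho(T,Y)=\frac{1}{\sqrt{T\min\{\log Y,\ell(T)\}}}.
\end{equation}
The number of years enters only through its logarithm, and it is effectively capped at the reciprocal of the mixing bound at a lag of one year. Under polynomial mixing, the type assumed by \citet{frattarolo}, an unlimited history improves the one-year scale only by a factor of order $\sqrt{\log T}$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Mixing bound & Boundary with $Y$ years & As $Y\to\infty$\\
\midrule
$\kappa(1+k)^{-a}$, $a>1$ & $\{T\min(\log Y,\log T)\}^{-1/2}$ & $(T\log T)^{-1/2}$\\
$\kappa\exp(-ak^\gamma)$, $a>0$, $0<\gamma<1$ & $\{T\min(\log Y,T^\gamma)\}^{-1/2}$ & $T^{-(1+\gamma)/2}$\\
\bottomrule
\end{tabular}
\caption{Exact order of the smallest uniformly detectable asymmetry, for a fixed number of series, large $T$ and $Y\ge(\log T)^2$ independent years.}
\label{tab:rates}
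\end{table}

Three lines of earlier work are related. The first is the incidental parameter problem of \citet{neyman}, since the yearly marginals are incidental parameters. \citet{chernozhukov} study how identified sets shrink with the length of a panel in a different class of models. The second concerns rank patterns of i.i.d.\ samples. Patterns of all lengths determine a bivariate copula \citep{hoppen}, and \citet{baringhaus} base consistent tests on them.

The third and closest line is the estimation of binomial mixtures \citep{tian,vinayak}. For $Y$ coins tossed $T$ times each, with $T$ between $\log Y$ and a power of $Y$, \citet{vinayak} obtain the minimax rate $(T\log Y)^{-1/2}$ for the distribution of the success probabilities. I borrow from these papers the use of polynomial approximation to undo sampling noise. Their noise has a known binomial law. Here the noise in a rank has an unknown law, which depends on the serial dependence, and this produces the term $\ell(T)$ in \eqref{eq:rho}. I know of no earlier minimax bound for the present problem.

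Two other ideas come from earlier work. Hiding a fast oscillation behind Gaussian noise is classical in deconvolution \citep{carroll,fan}, and \citet{rivkin} use a related alternating construction in trace reconstruction. Arranging blocks of a mixing sequence as a Cantor set is taken from \citet{merlevede}. The new steps are a change of measure that turns approximate into exact indistinguishability within the mixing class, and an estimator whose bias stays small under mixing although its coefficients are exponentially large.

Section~\ref{sec:hidden} sets out the model and constructs the hidden asymmetry. Section~\ref{sec:test} presents the pooled test and proves that its rate is optimal. Section~\ref{sec:evidence} discusses the meaning of the results for yearly evidence, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Hidden Central Asymmetry}\label{sec:hidden}

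In this section, I define the detection boundary and bound it from below. Bold symbols are vectors, inequalities between vectors hold componentwise, and $\I$ is the indicator function. The number of series $N\ge2$ is fixed. The data are $\bX_{y,t}\in\mathbb{R}^N$, for years $y=1,\dots,Y$ and days $t=1,\dots,T$.

\begin{hyp}\label{A:years}
The years are independent. In year $y$, series $j$ has the same continuous distribution function (CDF) $F_{y,j}$ on every day. The vectors $\bU_{y,t}=(F_{y,j}(X_{y,t,j}))_{j\le N}$, $t=1,\dots,T$, are distributed as $T$ consecutive terms of a strictly stationary process $(\bU_t)_{t\in\mathbb{Z}}$, whose law does not depend on $y$.
\end{hyp}

Let $\alpha_k$ be the supremum of $|\Pp(A\cap B)-\Pp(A)\Pp(B)|$ over $A\in\sigma(\bU_t:t\le0)$ and $B\in\sigma(\bU_t:t\ge k)$.

\begin{hyp}\label{A:mix}
For all $k\ge1$, $\alpha_k\le\kappa e^{-\ell(k)}$, where $\kappa\ge1$ and either
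\begin{itemize}
\item[(i)] $\ell(k)=a\log(1+k)$ with $a>1$, or
\item[(ii)] $\ell(k)=ak^\gamma$ with $a>0$ and $0<\gamma<1$.
\end{itemize}
\end{hyp}

Case (i) is the usual condition for the empirical copula process \citep{bucher,rio}. For $a>32N+34$ it also implies the mixing condition that \citet{frattarolo} imposes for the bootstrap. In case (i) I set $\gamma=3/4$. In both cases $\ell$ is then increasing and subadditive, and $\ell(k)/k^\gamma$ is nonincreasing on $[1,\infty)$.

The copula $C$ is the CDF of $\bU_0$, and the survival copula $\bar C$ is the CDF of $\mathbf{1}_N-\bU_0$. Copula central symmetry is the hypothesis $\mathcal{H}_0:C=\bar C$. I measure departures from it by
\[
d_2(C)=\Big\{\int(C-\bar C)^2\,dC\Big\}^{1/2}\le d_\infty(C)=\sup_{\bu}|C(\bu)-\bar C(\bu)|.
\]
The square of $d_2$ is the population version of the statistic in \citet{frattarolo}.

\begin{defi}[Detection Boundary]
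Fix $N$, $\kappa$ and $\ell$. For $i\in\{2,\infty\}$, the boundary $\varepsilon_i(T,Y)$ is the infimum of the $\varepsilon>0$ for which some test, possibly randomized, has the following property. In every model satisfying \textbf{A}~\ref{A:years} and \textbf{A}~\ref{A:mix}, it rejects with probability at most $0.05$ if $C=\bar C$, and with probability at least $0.95$ if $d_i(C)\ge\varepsilon$.
\end{defi}

The test may use the returns themselves and not only their ranks. Since $d_2\le d_\infty$, we have $\varepsilon_2\le\varepsilon_\infty$.

The example perturbs a Gaussian model. Let $\Sigma$ be any positive definite correlation matrix, let $\varphi$ be the $\mathcal{N}(\mathbf{0},\Sigma)$ density, and let $\bbeta$ be the first column of $\Sigma$. For a frequency $m\ge1$ and a phase $\omega$, put
\begin{equation}\label{eq:h}
h_\omega(\bx)=\varphi(\bx)\Big\{1+\tfrac12\sin(mx_1+\omega)\sin(x_2-\beta_2x_1)\Big\}.
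\end{equation}
Under $\varphi$, the residual $x_2-\beta_2x_1$ is symmetric and independent of $x_1$, so $h_\omega$ is a density. Moreover $h_\omega(-\bx)=h_{-\omega}(\bx)$. Thus $h_0$ and its copula are centrally symmetric. A shift of the phase destroys the symmetry.

\begin{prop}\label{prop:size}
Let $h$ be a continuous density with $|\log(h/h_{\pi/2})|\le3m^{-2}$, and let $C$ be its copula. As $m\to\infty$, $m\,d_2(C)$ converges, uniformly in $h$, to a positive constant that depends only on $\Sigma$. Each $\partial C/\partial u_j$ exists and is continuous on $\{\bu\in[0,1]^N:0<u_j<1\}$, and the same is true for the copula of $h_0$.
\end{prop}

The last property is the smoothness assumption of \citet{frattarolo}.

Given a stationary process $(\bZ_t)$, I take an independent copy for each year and let the observed returns be
\begin{equation}\label{eq:drift}
\bX_{y,t}=\bZ_{y,t}+\theta_y\bbeta .
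\end{equation}
The marginals vary only through one unknown drift $\theta_y\in\mathbb{R}$ per year. For a single year, write
\[
\bar Z=\frac1T\sum_{t=1}^TZ_{t,1},\qquad \bD=(\bZ_t-\bar Z\bbeta)_{t\le T}.
\]
The centered array $\bD$ is unaffected by the drift and determines all the ranks of the year.

The phase is hard to recover from $\bD$ because $m\bar Z$ is almost uniform modulo $2\pi$. For i.i.d.\ draws from $\varphi$, its density is $\vartheta/(2\pi)$, where
\[
\vartheta(s)=1+2\sum_{l\ge1}\exp\Big(-\frac{l^2m^2}{2T}\Big)\cos(ls).
\]
A small amount of serial dependence removes the remaining information. Define
\begin{equation}\label{eq:q}
q(\bz_1,\dots,\bz_T)=\frac{\vartheta(m\bar z+\pi/2)}{\vartheta(m\bar z)}\prod_{t=1}^Th_{\pi/2}(\bz_t),\qquad \bar z=\frac1T\sum_{t=1}^Tz_{t,1}.
\end{equation}

\begin{prop}\label{prop:twin}
Let $T\ge2$ and suppose that $\tau=3\exp\{-m^2/(2T)\}\le1/4$.
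\begin{itemize}
\item[i)] The laws of $\bD$ under i.i.d.\ sampling from $h_0$ and from $h_{\pi/2}$ are within $\tau$ in total variation.
\item[ii)] The function $q$ is a probability density. The law of $\bD$ under $q$ equals its law under i.i.d.\ sampling from $h_0$.
\item[iii)] If $6T\tau<1$, then $q$ is the density of $T$ consecutive terms of a strictly stationary process with $\alpha_k\le(6T\tau)^{\lceil k/T\rceil}$. Its one-day density $h$ is continuous and satisfies $|\log(h/h_{\pi/2})|\le3\tau$.
\end{itemize}
\end{prop}

In the next theorem, the null model is \eqref{eq:drift} with $\bZ$ i.i.d.\ from $h_0$. The size of a test is the supremum, over the drifts, of its rejection probability in this model. Its power against another process $\bZ$ is the corresponding infimum over the drifts.

\begin{theorem}\label{thm:lower}
Fix $N\ge2$, $\Sigma$, and $\ell$ as in \textbf{A}~\ref{A:mix}. There are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$.
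\begin{enumerate}
\item Let $m^2=2T\{\ell(T)+\log(18T)\}$. The process of Proposition~\ref{prop:twin} iii) satisfies $\alpha_k\le e^{-\ell(k)}$ for all $k\ge1$, and
\[
d_2(C)\ge\frac{c}{\sqrt{T\ell(T)}}.
\]
Its yearly ranks have exactly the same law as in the null model. For every $Y\ge1$, the power of any test against it is at most the size of the test.
\item Let $Y\ge2$ and $m^2=2T\log(3Y^2)$. The i.i.d.\ process with density $h_{\pi/2}$ satisfies
\[
d_2(C)\ge\frac{c}{\sqrt{T\log Y}},
\]
and the power of any test against it exceeds the size by at most $1/Y$.
\end{enumerate}
\end{theorem}

\section{Testing Many Years for Copula Central Symmetry}\label{sec:test}

In this section, I show that Theorem~\ref{thm:lower} is sharp. In particular, arbitrary yearly marginals cost no more, in order of magnitude, than one unknown drift per year. From now on, $K$ is a constant that depends only on $N$, $\kappa$ and $\ell$, and may change between occurrences.

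\subsection{Pooled Rank Estimator}

The estimator ranks each return against $r$ separate blocks of the same year. Each normalized rank has an error of order $\sqrt{r/T}$. A polynomial of degree at most $r$ sharpens this resolution by a factor of order $r$, which leaves
\[
\rho_0=(Tr)^{-1/2}.
\]
The polynomial has coefficients that are exponentially large in $r$. They amplify sampling error, which limits $r$ to the order $\log Y$. They also amplify the dependence between blocks, which limits $r$ to the order $\ell(T)$.

For an integer $r\ge1$, let $r'$ be the largest odd integer with $4r'-3\le r$, and let $\mathsf{T}_{r'}$ be the Chebyshev polynomial of degree $r'$. I use the integrated Jackson-type kernel
\[
f(s)=\int_{-1/2}^{s-1/2}\Big(\frac{\mathsf{T}_{r'}(z)}{z}\Big)^4dz\Big/\int_{-1/2}^{1/2}\Big(\frac{\mathsf{T}_{r'}(z)}{z}\Big)^4dz ,
\]
a polynomial of degree at most $r$. Its polar form $\tilde f$ is the unique symmetric polynomial in $r$ variables that is affine in each variable and satisfies $\tilde f(s,\dots,s)=f(s)$.

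\begin{lemma}\label{lem:poly}
The polynomial $f$ is nondecreasing, $f(0)=0$ and $f(1-s)=1-f(s)$. Moreover:
\begin{itemize}
\item[i)] $f(s)\le Ks\{1+r(1/2-s)_+\}^{-2}$ for $s\in[0,1]$.
\item[ii)] If all but at most $p$ entries of $\boldsymbol{\xi}\in[0,1]^r$ equal a common value, then $|\tilde f(\boldsymbol{\xi})|\le K(1+e^6)^p$.
\item[iii)] The absolute values of the coefficients of $\tilde f$ sum to at most $K(1+e^6)^r$.
\end{itemize}
\end{lemma}

Part ii) shows that dependence among $p$ blocks is amplified exponentially in $p$, and not in $r$. Small groups of blocks can therefore be separated by short gaps. Only a few long gaps are needed.

Let $c_1\in(0,1)$ be a sufficiently small constant, depending on $N$, $\kappa$ and $\ell$, and set
\begin{gather*}
r=\lfloor c_1\min\{\log Y,\ell(T)\}\rfloor,\qquad n=\Big\lfloor\frac{T}{24Nr}\Big\rfloor,\qquad L=\lceil\log_2(Nr)\rceil,\\
\sigma^2=1+2\kappa\sum_{k\ge1}e^{-\ell(k)},\qquad \delta=\frac{22\sigma}{\sqrt n},\qquad c_0=\frac{1-2^{1-1/\gamma}}{6}.
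\end{gather*}
If $Y\ge(\log T)^2$ and $T$ is large, then $r\ge1$ and $\delta\le1$. Let $\mathcal{V}=\{i/T:i=-T,\dots,2T\}$. The procedure has five steps.

\begin{enumerate}
\item A group of depth $L$ is a block of $n$ consecutive days. For $0\le i<L$, a group of depth $i$ consists of two groups of depth $i+1$, separated by $n+\lfloor c_0T2^{-i/\gamma}\rfloor$ unused days. Start a group of depth $0$ on day $1$. Its length is at most
\[
2^{L+1}n+c_0T\sum_{i\ge0}2^{i(1-1/\gamma)}\le T/3 .
\]
Label $Nr$ of its $2^L$ blocks as $\mathcal{B}_{j,b}$, for $j\le N$ and $b\le r$. Let $\mathcal{E}$ be the set of the last $\lfloor T/3\rfloor$ days.

\item Draw independent variables $\eta_{y,j,b}$, uniform on $[-1,1]$. For $t\in\mathcal{E}$, compute the jittered normalized ranks
\[
W_{y,t,j,b}=\frac1n\sum_{s\in\mathcal{B}_{j,b}}\I(X_{y,s,j}<X_{y,t,j})+\delta\eta_{y,j,b}.
\]

\item For each year and each $\bv\in\mathcal{V}^N$, compute
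\[
G_y(\bv)=\frac1{|\mathcal{E}|}\sum_{t\in\mathcal{E}}\prod_{j=1}^N\tilde f\big(\I(W_{y,t,j,1}\le v_j),\dots,\I(W_{y,t,j,r}\le v_j)\big).
\]

\item Let $J$ be the smallest odd integer with $J\ge8\log\{T(3T+1)^N\}$. Form $J$ disjoint batches of $M=\lfloor Y/J\rfloor$ years. Let $\hat G(\bv)$ be the median of the batch means of $G_y(\bv)$, as in \citet{nemirovsky}.

\item Let $\hat G^{(j)}(v)$ be $\hat G$ with $v$ in position $j$ and $2$ in all other positions. For $\bu\in[0,1]^N$, let $\hat v_j$ be the smallest minimizer of $|\hat G^{(j)}(v)-u_j|$ over $\mathcal{V}$, and set
\[
\hat C(\bu)=\hat G(\hat v_1,\dots,\hat v_N).
\]
\end{enumerate}

To describe the target of $\hat G$, I drop the year index and define, for $x\in[0,1]$,
\[
\xi_{j,b}(x)=\I\Big(\frac1n\sum_{s\in\mathcal{B}_{j,b}}\I(U_{s,j}<x)+\delta\eta_{j,b}\le v_j\Big),\qquad w_{j,v_j}(x)=\E\,\xi_{j,b}(x).
\]
By stationarity, $w_{j,v}$ does not depend on $b$. Put
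\[
\psi_{j,v}=f\circ w_{j,v},\qquad G(\bv)=\int\prod_{j=1}^N\psi_{j,v_j}(x_j)\,dC(\bx).
\]
The functions $\psi_{j,v}$ are unknown. The next proposition shows that they include good approximations to every step function $\I(\cdot\le u)$. Step 5 finds these approximations from the uniformity of the marginals of $C$.

In the following three propositions, \textbf{A}~\ref{A:years} and \textbf{A}~\ref{A:mix} hold, $c_1$ is small enough, $T$ is large enough and $1\le r\le c_1\ell(T)$. The constant $K$ does not depend on $c_1$.

\begin{prop}\label{prop:res}
For every $j\le N$ and $u\in[0,1]$ there is $v\in\mathcal{V}$ such that
\[
\int_0^1|\psi_{j,v}(x)-\I(x\le u)|\,dx\le K\rho_0 .
\]
\end{prop}

\begin{prop}\label{prop:bias}
For every $\bv\in\mathcal{V}^N$, $|\E G_y(\bv)-G(\bv)|\le K\rho_0$.
\end{prop}

\begin{prop}\label{prop:fluct}
For every $\bv\in\mathcal{V}^N$, $\{\E|G_y(\bv)-\E G_y(\bv)|^{3/2}\}^{2/3}\le K^r/\sqrt T$.
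\end{prop}

\subsection{Statistical Power}

These propositions give a uniform bound for the estimator, with no smoothness condition on $C$.

\begin{theorem}\label{thm:upper}
There are $K_0$ and $T_0$, depending only on $N$, $\kappa$ and $\ell$, such that under \textbf{A}~\ref{A:years} and \textbf{A}~\ref{A:mix}, for $T\ge T_0$ and $Y\ge(\log T)^2$,
\[
\Pp\Big(\sup_{\bu}|\hat C(\bu)-C(\bu)|>K_0\,\rho(T,Y)\Big)\le\frac1T .
\]
\end{theorem}

Let $\check C$ be the same estimator computed from $-\bX$. It estimates $\bar C$. The pooled test rejects $\mathcal{H}_0$ when
\begin{equation}\label{eq:test}
\sup_{\bu}|\hat C(\bu)-\check C(\bu)|>2K_0\,\rho(T,Y).
\end{equation}
It attains the lower bound of Section~\ref{sec:hidden}, which gives the main result.

\begin{theorem}\label{thm:main}
Fix $N\ge2$, and $\kappa$ and $\ell$ as in \textbf{A}~\ref{A:mix}. There are $c>0$ and $T_0$ such that, for $T\ge T_0$ and $Y\ge(\log T)^2$,
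\[
c\,\rho(T,Y)\le\varepsilon_2(T,Y)\le\varepsilon_\infty(T,Y)\le4K_0\,\rho(T,Y).
\]
The lower bound holds for all $Y\ge2$.
\end{theorem}

Letting $Y$ grow gives the exact order of the asymmetry that yearly ranks cannot identify.

\begin{coro}\label{cor:ident}
Consider the stationary processes satisfying \textbf{A}~\ref{A:mix} whose ranks over $T$ days have the same law as those of some stationary process satisfying \textbf{A}~\ref{A:mix} and $\mathcal{H}_0$. For large $T$, the suprema of $d_2(C)$ and of $d_\infty(C)$ over these processes both have exact order $\{T\ell(T)\}^{-1/2}$.
\end{coro}

Faster mixing does not improve the logarithmic dependence on the number of years.

\begin{coro}\label{cor:geo}
Replace \textbf{A}~\ref{A:mix} by serial independence, or by $\alpha_k\le\kappa e^{-ak}$ with $a>0$ and $\kappa\ge1$. For any fixed $\gamma\in(0,1)$, large $T$ and $(\log T)^2\le Y\le\exp(T^\gamma)$, both boundaries have exact order $(T\log Y)^{-1/2}$.
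\end{coro}

\section{Consequences for Yearly Evidence on Equity Portfolios}\label{sec:evidence}

For a given block length, the yearly statistics and tie-break bootstrap $p$-values of \citet{frattarolo} depend on the data only through the yearly ranks. The same holds for any rule that combines them, including false discovery rate control. All these quantities have the same joint law in the two models of Theorem~\ref{thm:lower}, part 1. Neither a better bootstrap nor a different statistic can separate these models.

The example also qualifies an attraction of the copula approach, namely that its center of symmetry is known. The center is known on the scale of $\bU$, but the position of a year's observations on that scale is uncertain at the order $T^{-1/2}$. Theorem~\ref{thm:main} measures how little of this uncertainty can be removed by adding years.

These are worst-case statements. The copulas in \eqref{eq:h} oscillate at a frequency that grows with $T$, and pooling may be much more effective in a parametric family or under quantitative smoothness bounds. The results do not call the reported rejections into question. They show that a uniform guarantee at the scale $(TY)^{-1/2}$ needs more than continuous partial derivatives and a mixing rate.

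\section{Conclusion}\label{sec:conclusion}

For a fixed number of series, large $T$ and at least $(\log T)^2$ independent years with their own marginals, the detection boundary for copula central asymmetry under \textbf{A}~\ref{A:mix} has order $\{T\min(\log Y,\ell(T))\}^{-1/2}$. One unknown drift per year is enough to force this rate, and a rank test attains it for arbitrary continuous marginals.

Several questions remain. I do not prove the upper bound for $Y<(\log T)^2$ or for dependent years. Under geometric mixing, the result covers only $Y\le\exp(T^\gamma)$ with $\gamma<1$. The pooled test uses the mixing bound as an input, and its constants are not suited to samples as short as $T=250$. A practical version, and the dependence of the boundary on the number of series, are left for future work.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:size}}
\begin{proof}
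Let $H_\omega$ and $\Phi_\Sigma$ be the CDFs of $h_\omega$ and $\varphi$, and define
\[
\Gamma(\bx)=\int_{-\infty}^{x_2}\!\!\cdots\!\int_{-\infty}^{x_N}\varphi(x_1,z_2,\dots,z_N)\sin(z_2-\beta_2x_1)\,dz_N\cdots dz_2 .
\]
This function and its first two derivatives in $x_1$ are bounded by a multiple of $(1+x_1^2)e^{-x_1^2/2}$. Two integrations by parts give, uniformly in $\bx$ and $\omega$,
\begin{align*}
H_\omega(\bx)-\Phi_\Sigma(\bx)&=\frac12\int_{-\infty}^{x_1}\sin(ms+\omega)\Gamma(s,x_2,\dots,x_N)\,ds\\
&=-\frac{\cos(mx_1+\omega)}{2m}\Gamma(\bx)+O(m^{-2}).
\end{align*}
The function $\Gamma$ vanishes when $x_1=\infty$, and also when $x_2=\dots=x_N=\infty$. Hence every marginal of $H_\omega$ is within $O(m^{-2})$ of the standard normal CDF.

Let $\bZ$ have density $h$ and marginal CDFs $F_j$. The CDFs of $\bZ$ and $-\bZ$ are $H_{\pi/2}+O(m^{-2})$ and $H_{-\pi/2}+O(m^{-2})$, and their copulas are $C$ and $\bar C$. Copulas are $1$-Lipschitz in each argument. Therefore
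\begin{align*}
(C-\bar C)(F_1(x_1),\dots,F_N(x_N))&=H_{\pi/2}(\bx)-H_{-\pi/2}(\bx)+O(m^{-2})\\
&=\frac{\sin(mx_1)}{m}\Gamma(\bx)+O(m^{-2}).
\end{align*}
Squaring, integrating against $h$, and applying the Riemann--Lebesgue lemma, I obtain
\[
m^2d_2(C)^2=\int\sin^2(mx_1)\Gamma(\bx)^2h_{\pi/2}(\bx)\,d\bx+O(m^{-1})\longrightarrow\frac12\int\Gamma^2\varphi .
\]
The limit is positive, because the mixed derivative of $\Gamma$ in $x_2,\dots,x_N$ is $\varphi(\bx)\sin(x_2-\beta_2x_1)$, which is not identically zero.

Finally, $h$ is continuous and lies between two positive multiples of $\varphi$. For $0<u_j<1$, the derivative $\partial C/\partial u_j$ is the conditional probability that $Z_i\le F_i^{-1}(u_i)$ for all $i\ne j$, given $Z_j=F_j^{-1}(u_j)$. It is continuous by dominated convergence. The same argument applies to $h_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:twin}}
\begin{proof}
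Bounding the series by a geometric one gives $|\vartheta-1|\le\tau$. Under $\varphi^{\otimes T}$, the mean $\bar Z$ is $\mathcal{N}(0,1/T)$. It is uncorrelated with $\bD$, hence independent of it. The likelihood ratio of $h_\omega^{\otimes T}$ to $\varphi^{\otimes T}$ is $A(\bD,m\bar Z+\omega)$, where
\[
A(\bD,s)=\prod_{t=1}^T\Big\{1+\tfrac12\sin(mD_{t,1}+s)\sin(D_{t,2}-\beta_2D_{t,1})\Big\}
\]
is positive and $2\pi$-periodic in $s$. Under $h_\omega^{\otimes T}$, the density of $\bD$ with respect to its Gaussian law is therefore
\[
p_\omega(\bD)=\frac1{2\pi}\int_0^{2\pi}A(\bD,s)\,\vartheta(s-\omega)\,ds .
\]

i) The average of $p_\omega$ over $\omega\in[0,2\pi]$ is $\bar p=(2\pi)^{-1}\int_0^{2\pi}A(\cdot,s)\,ds$, so $\bar p$ is a density. Since $|p_0-p_{\pi/2}|\le2\tau\bar p$, the total variation distance is at most $\tau$.

ii) The same computation shows that the image of the measure $q$ under $\bD$ has density
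\[
\frac1{2\pi}\int_0^{2\pi}A(\bD,s+\pi/2)\,\frac{\vartheta(s+\pi/2)}{\vartheta(s)}\,\vartheta(s)\,ds=p_0(\bD).
\]
In particular, $q$ has total mass one.

iii) The ratio in \eqref{eq:q} is continuous and lies in $[e^{-3\tau},e^{3\tau}]$. Integrating out variables preserves these bounds and the continuity, which proves the statement about $h$.

The density $q$ is symmetric in $\bz_1,\dots,\bz_T$, so its first $T-1$ and its last $T-1$ variables have the same density $q'$. The Markov chain of order $T-1$ with transition density
\[
\frac{q(\bz_1,\dots,\bz_T)}{q'(\bz_1,\dots,\bz_{T-1})}\ge e^{-6\tau}h_{\pi/2}(\bz_T)\ge(1-6\tau)h_{\pi/2}(\bz_T)
\]
thus has a strictly stationary version in which any $T$ consecutive terms have density $q$.

I bound its mixing coefficients by Doeblin's coupling. At each time, toss an independent coin with success probability $1-6\tau$. On success, draw the next term from $h_{\pi/2}$, independently of the past. On failure, draw it from the residual transition kernel. From time $1$ on, run two chains with the same coins and the same auxiliary randomness. One starts from a given past and the other from an independent stationary past.

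If all coins at times $iT+1,\dots,iT+T$ succeed, the two chains agree from time $iT+1$ onward. There are $\lceil k/T\rceil$ integers $i\ge0$ with $iT+1\le k$. The corresponding runs are independent, and each contains a failure with probability at most $6T\tau$. Hence, for every event $B$ determined by the terms at times $t\ge k$,
\[
|\Pp(B\mid\bZ_t,\ t\le0)-\Pp(B)|\le(6T\tau)^{\lceil k/T\rceil}.
\]
This implies the bound on $\alpha_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $\zeta$ be the total variation distance between the laws of $\bD$ under the null and the alternative. I first show that every test satisfies
\begin{equation}\label{eq:power}
\text{power}\le\text{size}+Y\zeta .
\end{equation}
Draw the drifts independently and uniformly from $[-\Lambda,\Lambda]$. The data of year $y$ are in one-to-one correspondence with $(\bD_y,\bar Z_y+\theta_y)$. Conditioning on $\bZ_y$ shows that the law of this pair is within $\E|\bar Z_y|/(2\Lambda)$ of the law of $(\bD_y,\theta_y)$ in total variation. The average rejection probabilities in the two models therefore differ by at most $Y\zeta+O(Y/\Lambda)$. Letting $\Lambda\to\infty$ proves \eqref{eq:power}.

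In part 1, $6T\tau=e^{-\ell(T)}$. Proposition~\ref{prop:twin} gives $\zeta=0$, so the laws of the ranks coincide. It also gives
\[
\alpha_k\le e^{-\lceil k/T\rceil\ell(T)}\le e^{-\ell(k)},
\]
because $\ell$ is increasing and subadditive. Next, $\tau m^2=e^{-\ell(T)}\{\ell(T)+\log(18T)\}/3\le1$ for large $T$, so Proposition~\ref{prop:size} applies. Since $m^2=O(T\ell(T))$, the bound on $d_2$ follows.

In part 2, $\tau=Y^{-2}\le1/4$, so $Y\zeta\le1/Y$. Proposition~\ref{prop:size} applies with $h=h_{\pi/2}$, and $2T\le m^2\le8T\log Y$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}
\begin{proof}
The kernel is even and nonnegative, which gives the first statements. We have $r/8\le r'\le r$, and $|\mathsf{T}_{r'}(z)|=|\sin(r'\arcsin z)|$ on $[-1,1]$ because $r'$ is odd. Thus $|\mathsf{T}_{r'}(z)/z|$ is at most $\min(\pi r'/2,1/|z|)$ on $[-1,1]$, and at least $2r'/\pi$ for $|z|\le1/(2r')$. It follows that
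\[
0\le f'(s)\le Kr(1+r|s-1/2|)^{-4},\qquad s\in[-1/2,3/2].
\]
Integration gives $f(s)\le Ks(1+r)^{-3}$ for $0\le s\le1/4$, and $f(s)\le K\{1+r(1/2-s)_+\}^{-3}$ for $1/4\le s\le1$. This proves i). It also gives $|f|\le K$ on $[-1/2,3/2]$.

If $P$ has degree at most $r$ and $|P|\le K$ on $[-1,1]$, then $|P(\cos\zeta)|\le Ke^{r|\operatorname{Im}\zeta|}$ for complex $\zeta$. This is Bernstein's lemma, and it follows from the maximum principle applied to $z^rP((z+1/z)/2)$. I use it for $P=f(\cdot+1/2)$.

Take $s\in[0,1]$ and a complex $z$ with $|z|\le1$, and write $s-1/2+z=\cos(\zeta_1+i\zeta_2)$. If $|z|\le1/4$, real parts give $|\cos\zeta_1|\le3/4$, and imaginary parts then give $|\zeta_2|\le2|z|$. If $|z|>1/4$, then $|\zeta_2|\le|\sinh\zeta_2|\le3/2\le6|z|$. In both cases $|f(s+z)|\le Ke^{6r|z|}$. Cauchy's estimate on the circle of radius $k/r$ yields
\[
\frac{|f^{(k)}(s)|}{k!}\le Ke^{6k}\Big(\frac rk\Big)^k\le Ke^{6k}\binom rk,\qquad1\le k\le r .
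\]
By uniqueness of the polar form, for every $s$,
\[
\tilde f(\boldsymbol{\xi})=\sum_{k=0}^r\frac{f^{(k)}(s)}{k!\binom rk}\sum_{|I|=k}\ \prod_{b\in I}(\xi_b-s).
\]
If at most $p$ entries differ from $s$, the inner sum has absolute value at most $\binom pk$. This proves ii). Taking $s=0$ proves iii).
\end{proof}

\subsection{Preliminary Bounds}

The covariance of two indicators at lag $k$ is at most $\alpha_k$ in absolute value. Hence, for any finite set of days $\mathcal{S}$ and any Borel set $A$,
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\sum_{t\in\mathcal{S}}\I(\bU_t\in A)\Big)\le\sigma^2|\mathcal{S}| .
\end{equation}

For large $T$, uniformly in $1\le r\le\ell(T)$, we have $\delta\le1$, $22/T\le\delta/r\le K\rho_0$, and
\begin{equation}\label{eq:small}
16\,\alpha_{\lceil\sqrt n\rceil}\le\frac1{r\sqrt n},\qquad re^{-3\ell(n)/4}\le\rho_0,\qquad e^{\ell(T)/8-3\ell(T/3)/4}\le\rho_0 .
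\end{equation}
In case (i) of \textbf{A}~\ref{A:mix}, this holds because $r=O(\log T)$ and $a>1$. Up to logarithmic factors, the left sides are then $O(T^{-a/2})$, $O(T^{-3a/4})$ and $O(T^{-5a/8})$, while the right sides have order $T^{-1/2}$. In case (ii), $n$ is at least a multiple of $T^{1-\gamma}$ and $\ell(T/3)\ge\ell(T)/3$, so the left sides decay faster than any power of $T$.

Fix $j$, $b$ and $v=v_j$, and let $B(x)=n^{-1}\sum_{s\in\mathcal{B}_{j,b}}\I(U_{s,j}<x)$. This function is nondecreasing and left-continuous. Therefore $\xi_{j,b}(x)=\I(x\le Q_{j,b})$ for $x\in(0,1]$, where
\[
Q_{j,b}=\sup\{x\in[0,1]:B(x)+\delta\eta_{j,b}\le v\},\qquad\sup\emptyset=0 .
\]
Let $\bar v$ be the point of $[0,1]$ nearest to $v$, and let $s\ge2\delta$. If $Q_{j,b}>\bar v+s$, then $\bar v+s<1$ and $B(\bar v+s)\le\bar v+s/2$. If $Q_{j,b}<\bar v-s$, then $\bar v-s>0$ and $B(\bar v-s)\ge\bar v-s/2$. Chebyshev's inequality and \eqref{eq:var} give
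\begin{equation}\label{eq:tail}
\Pp(|Q_{j,b}-\bar v|>s)\le\frac{K}{ns^2}.
\end{equation}
After enlarging $K$, this holds for all $s>0$. In particular, $\E|Q_{j,b}-\bar v|\le K\delta$.

Let $\Psi(\boldsymbol{\xi})=\prod_{j}\tilde f(\xi_{j,1},\dots,\xi_{j,r})$, and expand it as $\sum_Ic_I\prod_{(j,b)\in I}\xi_{j,b}$. By Lemma~\ref{lem:poly} iii),
\begin{equation}\label{eq:coef}
\sum_I|c_I|\le K^r .
\end{equation}
Let $Q^I_j=\min\{Q_{j,b}:(j,b)\in I\}$, with $\min\emptyset=1$. Let $C^{\mathcal{E}}$ be the empirical CDF of $(\bU_t)_{t\in\mathcal{E}}$. Since the marginals are continuous, $\bX$ and $\bU$ have the same ranks almost surely. Thus, almost surely,
\begin{equation}\label{eq:rep}
G_y(\bv)=\sum_Ic_I\,C^{\mathcal{E}}(\bQ^I).
\end{equation}

\subsection{Proof of Proposition \ref{prop:res}}
\begin{proof}
I omit the indices $j$ and $b$. Let $\chi$ be the CDF of the uniform law on $[-1,1]$, so that $w_v(x)=\E\,\chi((v-B(x))/\delta)$.

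I first show that $w_v$ is steep near $v$. Let $x<x'$ belong to $[0,1]\cap[v-\delta/2,v+\delta/2]$, with $x'-x\ge1/(r\sqrt n)$. I claim that
\begin{equation}\label{eq:slope}
w_v(x)-w_v(x')\ge\frac{x'-x}{4\delta}.
\end{equation}
Let $\Omega$ be the event that $|B(z)-z|\le\delta/2$ for both $z=x$ and $z=x'$, and let $A_t=\{x\le U_t<x'\}$. On $\Omega$, both arguments of $\chi$ lie in $[-1,1]$, where its slope is $1/2$. Outside $\Omega$, I use only monotonicity. This gives
\[
w_v(x)-w_v(x')\ge\frac1{2\delta n}\sum_{t\in\mathcal{B}}\Pp(A_t\cap\Omega).
\]
Fix $t$ and put $k=\lceil\sqrt n\rceil$. For $z\in\{x,x'\}$, split $\sum_{s\in\mathcal{B}}\{\I(U_s<z)-z\}$ into the parts $s\le t-k$, $|s-t|<k$ and $s\ge t+k$. The middle part is at most $3\sqrt n$ in absolute value. Since $n\delta/2=11\sigma\sqrt n$, the event $\Omega$ holds unless one of the four outer parts exceeds $4\sigma\sqrt n$ in absolute value.

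By \eqref{eq:var}, each of these four events has probability at most $1/16$. Each depends on days on one side of $t$, at distance at least $k$. Therefore, by \eqref{eq:small},
\[
\Pp(A_t\setminus\Omega)\le4\Big(\frac{x'-x}{16}+\alpha_k\Big)\le\frac{x'-x}2 .
\]
This proves \eqref{eq:slope}.

I now choose $v$. By \eqref{eq:var}, for every real $v$,
\[
|w_v(u)-\chi((v-u)/\delta)|\le\frac{\sigma}{2\delta\sqrt n}=\frac1{44}.
\]
Hence $w_v(u)-1/2$ changes sign between $v=u-\delta/8$ and $v=u+\delta/8$. As a function of $v$, it is Lipschitz with constant $1/(2\delta)$, and the mesh of $\mathcal{V}$ is $1/T\le\delta/(22r)$. There is thus $v\in\mathcal{V}$ with
\[
|v-u|\le\delta/4,\qquad|w_v(u)-1/2|\le1/(2r).
\]
For $x>u$, Lemma~\ref{lem:poly} i) then gives
\[
\psi_v(x)\le Kw_v(x)\big\{1+r(w_v(u)-w_v(x))\big\}^{-2}.
\]
I split the integral over $(u,1]$ into three ranges.
\begin{itemize}
\item The range $x-u<1/(r\sqrt n)$ contributes at most its length, which is below $\delta/r$.
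\item For $1/(r\sqrt n)\le x-u\le\delta/4$, \eqref{eq:slope} gives $\psi_v(x)\le K\{1+r(x-u)/\delta\}^{-2}$. The contribution is at most $K\delta/r$.
\item For $x-u>\delta/4$, \eqref{eq:slope} and monotonicity give $w_v(u)-w_v(x)\ge1/16$. The contribution is at most $Kr^{-2}\int_u^1w_v=Kr^{-2}\E(Q-u)_+\le K\delta/r^2$.
\end{itemize}
For $x\le u$, the same argument applies to $1-\psi_v=f(1-w_v)$, with $\int_0^u(1-w_v)=\E(u-Q)_+$. The total is at most $K\delta/r\le K\rho_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bias}}
\begin{proof}
I first separate the evaluation day from the blocks, and then separate the blocks from one another.

\emph{The evaluation day.} Let $\bU$ have CDF $C$, let $\bQ$ take values in $[0,1]^N$, and let $\alpha$ be the strong mixing coefficient between the $\sigma$-fields they generate. I claim that
\begin{equation}\label{eq:decouple}
|\Pp(\bU\le\bQ)-\E\,C(\bQ)|\le K\alpha^{3/4}.
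\end{equation}
This is clear if $\alpha=0$. Otherwise I use a standard dyadic decomposition. Let $l=\lceil\log_2(1/\alpha)\rceil$, and let $[z]$ be the first $l$ binary digits of $z\in[0,1]$, with $1=0.11\ldots$ Then
\[
\prod_j\I([U_j]<[Q_j])\le\I(\bU\le\bQ)\le\prod_j\I([U_j]\le[Q_j]).
\]
If $\bU$ and $\bQ$ were independent, the expectations of the two bounds would differ by at most $N2^{-l}$.

For each $j$, distinguish the position of the first differing digit, or equality of all $l$ digits. Each bound then becomes a sum of at most $(l+1)^N$ terms of the form $\sum_i\I(\bU\in A_i)\I(\bQ\in B_i)$. Here $i$ runs over the common prefixes, the $A_i$ are disjoint, and the $B_i$ are disjoint. With independent random signs $\epsilon_i$,
\[
\sum_i\operatorname{Cov}\big(\I(\bU\in A_i),\I(\bQ\in B_i)\big)=\E_\epsilon\operatorname{Cov}\Big(\sum_i\epsilon_i\I(\bU\in A_i),\sum_i\epsilon_i\I(\bQ\in B_i)\Big).
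\]
Two variables bounded by one, with mixing coefficient at most $\alpha$, have covariance at most $4\alpha$ in absolute value \citep[chapter 1]{rio}. The left side of \eqref{eq:decouple} is therefore at most $4\alpha(l+1)^N+N2^{-l}\le K\alpha^{3/4}$.

Every $t\in\mathcal{E}$ lies more than $T/3$ days after all the blocks. Conditioning on the jitters shows that the mixing coefficient between $\bU_t$ and $\bQ^I$ is at most $\kappa e^{-\ell(T/3)}$. Write $\boldsymbol{\xi}(\bx)=(\xi_{j,b}(x_j))_{j,b}$. Then \eqref{eq:coef}, \eqref{eq:rep} and \eqref{eq:decouple} give
\begin{equation}\label{eq:step1}
\Big|\E G_y(\bv)-\int\E\,\Psi(\boldsymbol{\xi}(\bx))\,dC(\bx)\Big|\le K^re^{-3\ell(T/3)/4}\le\rho_0 .
\end{equation}
The last inequality follows from \eqref{eq:small} when $c_1\log K\le1/8$.

\emph{The blocks.} Fix $\bx$. Attach the binary variable $\xi_{j,b}(x_j)$ to block $\mathcal{B}_{j,b}$, and the constant $0$ to each unlabeled block. For a group $\nu$ containing $|\nu|$ blocks, let $P_\nu$ be the joint law of its variables. If $\nu$ has depth $i<L$ and halves $\nu'$ and $\nu''$, put
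\[
\Delta_\nu=P_\nu-P_{\nu'}\otimes P_{\nu''}.
\]
The lag $k_\nu$ between the halves satisfies $\max(n,c_0T2^{-i/\gamma})\le k_\nu\le T$. Condition on the jitters and use their independence across blocks. This shows that $\Delta_\nu$ gives each point of $\{0,1\}^{|\nu|}$ a mass of absolute value at most $\alpha_{k_\nu}$. Its total absolute mass is thus at most $2^{|\nu|}\alpha_{k_\nu}$.

Apply $P_\nu=\Delta_\nu+P_{\nu'}\otimes P_{\nu''}$ recursively, starting from depth $0$. The joint law of all the variables becomes
\[
\sum_{\mathcal{A}}\ \bigotimes_{\nu\in\mathcal{A}}\Delta_\nu\ \otimes\bigotimes_{\mathcal{B}\text{ not covered by }\mathcal{A}}P_{\mathcal{B}},
\]
where $\mathcal{A}$ runs over the families of pairwise disjoint groups of depth less than $L$.

The function $\Psi$ is affine in each variable. Integrating over an uncovered block of series $j$ therefore replaces its variable by $w_{j,v_j}(x_j)$. The empty family contributes exactly $\prod_j\psi_{j,v_j}(x_j)$. For any other family, Lemma~\ref{lem:poly} ii), applied to each series, bounds the remaining integrand by $K(1+e^6)^p$, where $p=\sum_{\nu\in\mathcal{A}}|\nu|$. Since $2(1+e^6)\le e^7$,
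\begin{equation}\label{eq:cluster}
\Big|\E\,\Psi(\boldsymbol{\xi}(\bx))-\prod_j\psi_{j,v_j}(x_j)\Big|\le K\Big\{\prod_\nu\big(1+e^{7|\nu|}\alpha_{k_\nu}\big)-1\Big\},
\end{equation}
with the product taken over all groups of depth less than $L$.

A group of depth $i$ has $|\nu|=2^{L-i}\le2Nr2^{-i}$. Because $\ell(k)/k^\gamma$ is nonincreasing,
\[
\ell(k_\nu)\ge(k_\nu/T)^\gamma\ell(T)\ge c_02^{-i}\ell(T)\ge\frac{c_0}{2Nc_1}|\nu|\ge28|\nu|
\]
when $c_1\le c_0/(56N)$. Hence $e^{7|\nu|}\alpha_{k_\nu}\le\kappa e^{-3\ell(k_\nu)/4}\le\kappa e^{-3\ell(n)/4}$. The product in \eqref{eq:cluster} has fewer than $2Nr$ factors. By \eqref{eq:small}, the right side of \eqref{eq:cluster} is at most $K(e^{2N\kappa\rho_0}-1)\le K\rho_0$. Integrating with respect to $C$ and adding \eqref{eq:step1} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fluct}}
\begin{proof}
Define $\bv^I$ like $\bQ^I$, with $\bar v_j$ in place of each $Q_{j,b}$. Let $C^{\mathcal{E}}_j$ be the marginals of $C^{\mathcal{E}}$. The change in a CDF is at most the sum of the changes in its marginals, so
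\[
|C^{\mathcal{E}}(\bQ^I)-C(\bv^I)|\le|C^{\mathcal{E}}(\bv^I)-C(\bv^I)|+\sum_{j,b}|C^{\mathcal{E}}_j(Q_{j,b})-C^{\mathcal{E}}_j(\bar v_j)| .
\]
Each of the $Nr+1$ terms on the right exceeds $s>0$ with probability at most $K/(ns^2)$. For the first term, this follows from \eqref{eq:var} and $|\mathcal{E}|\ge n$. For the others, \eqref{eq:tail} covers the event $|Q_{j,b}-\bar v_j|>s/4$. Outside that event, the term is at most the fraction of days $t\in\mathcal{E}$ with $|U_{t,j}-\bar v_j|\le s/4$. This fraction has mean at most $s/2$ and variance at most $\sigma^2/n$, so Chebyshev's inequality applies.

Integrating the tail bound shows that each term has $L^{3/2}$ norm at most $K/\sqrt n$. By \eqref{eq:coef} and \eqref{eq:rep}, $G_y(\bv)$ is within $K^r(Nr+1)/\sqrt n$ of a constant in $L^{3/2}$. Centering at the mean at most doubles this bound. Since $n\ge T/(48Nr)$, the claim follows after enlarging $K$.
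\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
For independent centered variables, $\E|\sum_yV_y|^{3/2}\le2\sum_y\E|V_y|^{3/2}$ \citep{vonbahr}. Since $J\le K\log T\le K\sqrt Y$, we have $M\ge Y^{1/3}$ for large $T$. By Proposition~\ref{prop:fluct} and Markov's inequality, a batch mean differs from $\E G_y(\bv)$ by more than $\rho_0$ with probability at most
\[
\frac{2K^rT^{-1/2}M^{-1/3}}{\rho_0}\le2K^r\sqrt r\,Y^{-1/9}\le2Y^{-1/18}\sqrt{\log Y}\le\frac14 .
\]
Here I take $c_1\log K\le1/18$ and use that $Y\ge(\log T)^2$ is large. By Hoeffding's inequality, the median differs from $\E G_y(\bv)$ by more than $\rho_0$ with probability at most $e^{-J/8}$. A union bound over the $(3T+1)^N$ grid points and Proposition~\ref{prop:bias} give, with probability at least $1-1/T$,
\begin{equation}\label{eq:good}
\max_{\bv\in\mathcal{V}^N}|\hat G(\bv)-G(\bv)|\le K\rho_0 .
\end{equation}

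Assume \eqref{eq:good} and fix $\bu$. Since $\delta\le1$, we have $\psi_{j,2}=1$. Thus $\hat G^{(j)}(v)$ is within $K\rho_0$ of $\int_0^1\psi_{j,v}$ for every $v\in\mathcal{V}$. Let $v_j^*$ be given by Proposition~\ref{prop:res} for $u=u_j$. Then $|\hat G^{(j)}(v_j^*)-u_j|\le K\rho_0$, and the same bound holds for the minimizer $\hat v_j$. The function $\psi_{j,v}(x)$ is nondecreasing in $v$, so
\[
\int_0^1|\psi_{j,\hat v_j}-\psi_{j,v_j^*}|=\Big|\int_0^1\psi_{j,\hat v_j}-\int_0^1\psi_{j,v_j^*}\Big|\le K\rho_0 .
\]
All the $\psi_{j,v}$ take values in $[0,1]$, and $C$ has uniform marginals. Therefore
\[
|G(\hat v_1,\dots,\hat v_N)-C(\bu)|\le\sum_{j=1}^N\int_0^1|\psi_{j,\hat v_j}(x)-\I(x\le u_j)|\,dx\le K\rho_0 .
\]
With \eqref{eq:good}, this gives $|\hat C(\bu)-C(\bu)|\le K\rho_0$ for all $\bu$. Finally, $\rho_0\le\sqrt{2/c_1}\,\rho(T,Y)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollaries \ref{cor:ident} and \ref{cor:geo}}
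\begin{proof}
The data $-\bX$ satisfy \textbf{A}~\ref{A:years} and \textbf{A}~\ref{A:mix} with copula $\bar C$. By Theorem~\ref{thm:upper}, the test \eqref{eq:test} rejects with probability at most $2/T$ if $C=\bar C$. It rejects with probability at least $1-2/T$ if $d_\infty(C)>4K_0\rho(T,Y)$. This proves the upper bound in Theorem~\ref{thm:main}.

For the lower bound, take $\Sigma$ to be the identity in Theorem~\ref{thm:lower}. All the models there satisfy \textbf{A}~\ref{A:years} and \textbf{A}~\ref{A:mix}. A test of size at most $0.05$ has power at most $0.55$ against either alternative. Hence $\varepsilon_2(T,Y)$ is at least the larger of $c\{T\ell(T)\}^{-1/2}$ and $c(T\log Y)^{-1/2}$, which is $c\,\rho(T,Y)$.

The lower bound in Corollary~\ref{cor:ident} is part 1 of Theorem~\ref{thm:lower}. For the upper bound, take $Y\ge\max\{e^{\ell(T)},(\log T)^2\}$. The test \eqref{eq:test} uses only yearly ranks and independent jitters, so it has the same rejection probability under two processes with the same rank law. If one of them satisfies $\mathcal{H}_0$, this probability is at most $2/T<1-2/T$. The other must then satisfy $d_\infty(C)\le4K_0\{T\ell(T)\}^{-1/2}$.

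In Corollary~\ref{cor:geo}, the lower bound is part 2 of Theorem~\ref{thm:lower}, which uses only i.i.d.\ processes. Both classes are contained in a class of type (ii) with exponent $\gamma$. For that class and $\log Y\le T^\gamma$, $\rho(T,Y)$ has order $(T\log Y)^{-1/2}$, so Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

\end{document}
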